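\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The sharp exponent in the uniform bound of DGD]
{The sharp exponent of the network size in the uniform bound of the decentralized gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 65K10, 90C26}
\keywords{Distributed optimization, Gradient descent, Uniform bound, Sharp exponent}

\begin{abstract}
We study how far a single agent can move from the optimizer under the decentralized gradient descent (DGD)
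\[
x_k(t+1)=\sum_{j=1}^m w_{kj}x_j(t)-\alpha(t)\nabla f_k(x_k(t))
\]
with symmetric nonnegative weights and $L$-smooth, possibly non-convex, local costs. Suppose that the penalized cost associated with a stepsize $\alpha_0<(1+\lambda_m(W))/L$ is strongly convex. Choi showed that the states are then bounded for non-increasing stepsizes up to $\alpha_0$, and Euclidean estimates give a bound of order $\sqrt m$. For non-increasing stepsizes with $\alpha(0)\le b\alpha_0$, $0<b<1$, we prove a bound of order
\[
m^{(1-\sqrt{1-b})/2}.
\]
For every $b$ this exponent is optimal. Any smaller one fails on a family of problems whose curvature bounds and spectral gap are uniform in $m$, even if all agents start at the optimizer and all costs have the form $\frac12(x-g_k)^2$. For constant stepsizes in an explicit range, we also find the exact exponent when the spectral gap, the self-weights and the negative curvature are subject to prescribed bounds.
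\end{abstract}

\maketitle

\section{Introduction}

Let $m\ge2$ agents hold $L$-smooth costs $f_k:\mathbb R^n\to\mathbb R$ and cooperate to solve
\begin{equation}\label{prob}
\min_x f(x):=\frac1m\sum_{k=1}^m f_k(x).
\end{equation}
The decentralized gradient descent of Nedi\'c and Ozdaglar \cite{NO} updates their states by
\begin{equation}\label{dgd}
x_k(t+1)=\sum_{j=1}^m w_{kj}x_j(t)-\alpha(t)\nabla f_k(x_k(t)),\qquad \alpha(t)>0 .
\end{equation}
Throughout, $W=\{w_{kj}\}$ is symmetric, nonnegative and doubly stochastic, with positive diagonal. Its eigenvalues are $1=\lambda_1(W)>\lambda_2(W)\ge\dots\ge\lambda_m(W)$. We let $W$ act blockwise on $\bx=(x_1,\dots,x_m)$ and set
\[
F(\bx)=\sum_{k=1}^m f_k(x_k),\qquad G_a(\bx)=aF(\bx)+\frac12\bx^T(I-W)\bx,\qquad T_a=I-\nabla G_a .
\]
Then \eqref{dgd} reads $\bx(t+1)=T_{\alpha(t)}(\bx(t))$. (The function $F$ in \cite{C} carries a factor $1/m$. We omit it so that this identity is exact.)

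Boundedness of the states is the first step in the convergence analysis of \eqref{dgd}. Yuan, Ling and Yin \cite{YLY} treated convex local costs and constant stepsizes up to $(1+\lambda_m(W))/L$. Choi and Kim \cite{CK} allowed non-convex local costs with $f$ strongly convex, in a smaller range of stepsizes. Choi connected the two settings through the following result.

\begin{thm}[\cite{C}]\label{thm-choi}
If $G_{\alpha_0}$ is strongly convex, then the states of \eqref{dgd} stay bounded for every non-increasing stepsize with $\alpha(0)\le\min\{\alpha_0,(1+\lambda_m(W))/L\}$.
\end{thm}

We are interested in the size of this bound. To measure it we give the hypothesis a modulus.

\begin{defn}
A problem $(W,f_1,\dots,f_m)$ with $L$-smooth costs belongs to the class $\mathbf G(\alpha_0,\mu,L)$ if
\[
G_{\alpha_0}\text{ is $\alpha_0\mu$-strongly convex}\quad\text{and}\quad \alpha_0(L+\mu)\le1+\lambda_m(W).
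\]
\end{defn}

Every problem with $G_{\alpha_0}$ strongly convex and $\alpha_0<(1+\lambda_m(W))/L$ is in this class for some $\mu>0$. Restricting $G_{\alpha_0}$ to $x_1=\dots=x_m$ shows that $f$ is then $\mu$-strongly convex. Let $x_*$ be its minimizer, and put
\[
D=\max_k\|\nabla f_k(x_*)\|,\quad R_0=\max_k\|x_k(0)-x_*\|,\quad R=\sup_{t\ge0}\max_k\|x_k(t)-x_*\| .
\]

The analyses in \cite{YLY,CK,C}, and the more recent ones in \cite{LM,VMD}, estimate the Euclidean norm of the stacked vector. In our class this method gives
\begin{equation}\label{sqrtm}
R\le\sqrt m\,\max\{R_0,D/\mu\};
\end{equation}
see \eqref{l2}. Thus a typical agent stays at a bounded distance from $x_*$, while the guarantee for a given agent deteriorates as the network grows. This leads to two questions.

\medskip
\noindent\textbf{Question 1:} \emph{Can the bound in Theorem \ref{thm-choi} be made independent of $m$, at least for a small stepsize and a fixed spectral gap?}

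\medskip
\noindent\textbf{Question 2:} \emph{If not, how far can the factor $\sqrt m$ be lowered?}
\medskip

Both answers are governed by the ratio $b$ of the stepsize to $\alpha_0$, through the function
\[
\theta(b)=\frac{1-\sqrt{1-b}}2 .
\]
The next two theorems are our main results.

\begin{thm}\label{thm-up}
Consider a problem in $\mathbf G(\alpha_0,\mu,L)$ with $\lambda_2(W)\le\beta$, and let $b,\beta\in(0,1)$. If $\alpha(t)$ is non-increasing and $\alpha(0)\le b\alpha_0$, then
\[
R\le C\,(R_0+D)\,m^{\theta(b)},
\]
where $C$ depends only on $\alpha_0,\mu,L,b,\beta$. For a constant stepsize $\alpha\le b\alpha_0$ we have a bound that does not involve $\beta$:
\begin{equation}\label{explicit}
R\le\Big[\frac D\mu+\frac{2}{\alpha\mu\sqrt{1-b}}\Big(R_0+\frac D\mu\Big)\Big]m^{\theta(b)} .
\end{equation}
\end{thm}

\begin{thm}\label{thm-low}
Let $0<b<1$ and $0<\theta'<\theta(b)$. For each statement below there are $\alpha_0,\mu>0$ and $\beta<1$ with the following property. For every large $m$, some problem in $\mathbf G(\alpha_0,\mu,1)$ with $n=1$, $\lambda_2(W)\le\beta$ and $D\le1$ satisfies the statement when \eqref{dgd} is run with $\alpha(t)\equiv b\alpha_0$ and $R_0=0$.
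\begin{enumerate}
\item The costs are quadratic, and $\lim_{t\to\infty}\max_k|x_k(t)-x_*|\ge m^{\theta'}$.
\item Every cost has the form $\frac12(x-g_k)^2$, and $R\ge m^{\theta'}$.
\end{enumerate}
\end{thm}

So Question 1 has a negative answer for every $b>0$, and $\sqrt m$ can be improved for every $b<1$. For instance, $\theta(1/2)\approx0.146$, $\theta(3/4)=1/4$ and $\theta(0.99)=0.45$. The exponent reaches $1/2$, with a square-root singularity, at the end of the range of Theorem \ref{thm-choi}.

One ingredient of the proof is an agentwise bound for the minimizer $\bx_*^a$ of $G_a$. The Euclidean norm of this point was studied in \cite[Section 3]{C}.

\begin{thm}\label{thm-min}
For a problem in $\mathbf G(\alpha_0,\mu,L)$, let $0<b<1$, $0<a\le b\alpha_0$ and $p=1/\theta(b)$. Then
\[
\Big(\frac1m\sum_{k=1}^m\|(\bx^a_*)_k-x_*\|^p\Big)^{1/p}\le\frac D\mu,\qquad\text{and so}\qquad
\max_k\|(\bx^a_*)_k-x_*\|\le\frac D\mu\,m^{\theta(b)}.
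\]
\end{thm}

In our examples for Theorem \ref{thm-low} the spectral gap is uniform in $m$, but it shrinks as $\theta'\uparrow\theta(b)$. The exponent can also be found when the gap is prescribed. Given $0<\omega<\beta<1$, define $q>1$ and $\Lambda$ by
\begin{equation}\label{Lambda}
\beta=\omega+(1-\omega)\frac{2\sqrt q}{1+q},\qquad
\Lambda(\vartheta)=(1-\omega)\frac{(q^{\vartheta}-1)(q^{1-\vartheta}-1)}{1+q}.
\end{equation}
On $[0,1/2]$ the function $\Lambda$ increases strictly from $0$ to $1-\beta$.

\begin{thm}\label{thm-gap}
Fix $0<\omega<\beta<1$, $0\le\ep\le L$, $0<\mu<L$ and $\alpha>0$ such that
\[
\delta:=\max\{\alpha\ep,\ \alpha L-2\omega\}\in(0,\,1-\beta-\alpha\mu),
\]
and let $\vartheta\in(0,1/2)$ solve $\Lambda(\vartheta)=\delta$. Consider the problems in $\mathbf G(\alpha,\mu,L)$ with $m$ agents, $\lambda_2(W)\le\beta$, all $w_{kk}\ge\omega$, and all $f_k+\frac\ep2\|\cdot\|^2$ convex. Let $R_m$ be the supremum of $R$ over these problems when $\alpha(t)\equiv\alpha$ and $R_0,D\le1$. There are $c,C>0$ such that for all large $m$,
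\[
c\,m^{\vartheta}\le R_m\le C\,m^{\vartheta}\quad\text{if }\delta=\alpha\ep,\qquad\quad
\frac{c\,m^{\vartheta}}{\log m}\le R_m\le C\,m^{\vartheta}\quad\text{otherwise.}
\]
If $\delta=\alpha\ep$ and $q$ is an integer, the order $m^\vartheta$ is attained on every large connected non-bipartite Ramanujan graph of degree $q+1$, with self-weights $\omega$ and equal edge weights.
\end{thm}

In the second case the exponent is exact, but we do not close the logarithmic gap. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
 & Condition & Stepsize & Bound on $R$\\ \hline
\cite{CK} & $f$ strongly convex & small, non-increasing & $O(\sqrt m)$\\ \hline
\cite{C} & $G_{\alpha_0}$ strongly convex & as in Theorem \ref{thm-choi} & finite\\ \hline
This work & $\mathbf G(\alpha_0,\mu,L)$ & non-increasing, $\le b\alpha_0$ & $O(m^{\theta(b)})$, sharp exponent\\ \hline
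This work & as in Theorem \ref{thm-gap} & constant & $R_m=m^{\vartheta+o(1)}$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Dependence of the uniform bound on the number of agents.}\label{tab}
\end{table}

The closest study of the worst agent that we know is by Colla and Hendrickx \cite{CH}. They found numerically that its error in the EXTRA algorithm grows sublinearly in $m$. Their mixing matrices may have negative entries, whereas our upper bounds use $w_{kj}\ge0$.

Several tools are borrowed. The number $p=1/\theta(b)$ is the classical endpoint in the $L^p$ theory of Schr\"odinger semigroups whose potential has form bound $b$ (see \cite{P,LSV}), and Section \ref{sec-3} adapts that argument. That theory is linear and in continuous time. To handle the nonlinear iteration \eqref{dgd}, we weight each agent by a norm of its whole trajectory and use a multiplier inequality of Zames--Falb type \cite{ZF,LRP}. Theorem \ref{thm-gap} is guided by the extremal role of regular trees for random walks \cite{GMM,LP}. In particular, inequality \eqref{defect} is an $\ell^p$ relative of the convexity argument in \cite{GMM}.

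Section \ref{sec-2} collects properties of the class $\mathbf G(\alpha_0,\mu,L)$. Theorems \ref{thm-min} and \ref{thm-up} are proved in Sections \ref{sec-3} and \ref{sec-4}. Section \ref{sec-5} constructs the examples, and Section \ref{sec-6} completes the proof of Theorem \ref{thm-gap}.

\section{Rescaling properties of the class $\mathbf G(\alpha_0,\mu,L)$}\label{sec-2}

Consider a problem in $\mathbf G(\alpha_0,\mu,L)$, translated so that $x_*=0$. Note that $\mu\le L$, $\alpha_0L<2$ and $\alpha_0\mu<1$. We write $\|\cdot\|$ for Euclidean norms and
\[
\|\bx\|_p=\Big(\frac1m\sum_k\|x_k\|^p\Big)^{1/p},\qquad \|\bx\|_\infty=\max_k\|x_k\|\le m^{1/p}\|\bx\|_p .
\]
The first lemma says that the hypothesis survives when each agent changes its own unit of length.

\begin{lem}\label{lem-scale}
Let $0<a\le\alpha_0$, $\by\in\mathbb R^{nm}$ and $v_1,\dots,v_m>0$. The map
\[
\bu\mapsto W\bu-a\Big(v_k\big[\nabla f_k(y_k+u_k/v_k)-\nabla f_k(y_k)\big]\Big)_{k=1}^m
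\]
is a gradient, vanishes at $0$, and is $(1-a\mu)$-Lipschitz.
\end{lem}

\begin{proof}
The first two claims are clear. Since $G_a-\frac a{\alpha_0}G_{\alpha_0}$ is convex, $G_a$ is $a\mu$-strongly convex, as observed in \cite{C}. If the costs are $C^2$, the Jacobian of the map is
\[
W-a\nabla^2F(\bz)=I-\nabla^2G_a(\bz),\qquad z_k=y_k+u_k/v_k .
\]
Its eigenvalues lie between $\lambda_m(W)-aL\ge-(1-a\mu)$ and $1-a\mu$. For general costs, convolve each $f_k$ with an even mollifier. Up to a constant this convolves $G_a$ with the product mollifier, so the hypotheses are preserved and we may pass to the limit.
\end{proof}

Taking $v_k=1$, we see that $T_a$ is a $(1-a\mu)$-contraction with fixed point $\bx_*^a$, and that $\|T_a\bx\|_2\le(1-a\mu)\|\bx\|_2+aD$. Hence, for stepsizes up to $\alpha_0$,
\begin{equation}\label{l2}
\|\bx(t)\|_2\le\max\{R_0,D/\mu\},\qquad \|\bx_*^a\|_2\le D/\mu .
\end{equation}

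Until the end of Section \ref{sec-4} we fix $b\in(0,1)$ and put
\[
p=1/\theta(b)>2,\qquad \sigma=\sqrt{1-b}=1-2/p .
\]
Given positive numbers $s_1,\dots,s_m$, set
\begin{equation}\label{weights}
v_k=s_k^{p/2-1},\qquad r_{kj}=\frac p2\log\frac{s_k}{s_j}.
\end{equation}
Then $v_k/v_j=e^{\sigma r_{kj}}$ and
\begin{equation}\label{sum}
\sum_{k,j}w_{kj}\cosh(r_{kj})(s_ks_j)^{p/2}=\sum_{k,j}w_{kj}\frac{s_k^p+s_j^p}2=\sum_ks_k^p .
\end{equation}

\begin{lem}\label{lem-split}
Let $0<a\le b\alpha_0$ and $\by\in\mathbb R^{nm}$. There is a $1$-smooth function $\Pi$ with $\nabla\Pi(0)=0$ such that for all $\be\in\mathbb R^{nm}$, with $\psi_k=v_ke_k$,
\[
v_k\big(T_a(\by+\be)-T_a(\by)\big)_k=(b-a\mu)\nabla\Pi(\psi)_k+\sum_jw_{kj}(e^{\sigma r_{kj}}-b)\psi_j .
\]
\end{lem}

\begin{proof}
Take the map of Lemma \ref{lem-scale} with $a/b$ in place of $a$, divide it by $1-a\mu/b>0$, and call the result $\nabla\Pi$. Both sides then equal $v_k(W\be)_k-av_k[\nabla f_k(y_k+e_k)-\nabla f_k(y_k)]$.
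\end{proof}

The next lemma controls the last sum. Its first part is a form of the Stroock--Varopoulos inequality.

\begin{lem}\label{lem-hyp}
For all real $r$ and $\phi$ we have $0<\cosh\sigma r-b\le\sigma^2\cosh r$ and
\[
\big|(\cosh\sigma r-b)\cos\phi-i\sinh\sigma r\sin\phi\big|\le\Big(\sigma^2+\frac b4\sin^2\phi\Big)\cosh r .
\]
\end{lem}

\begin{proof}
The power series gives $\cosh\sigma r-1\le\sigma^2(\cosh r-1)$, which proves the first claim. With $x=2r$ it also gives
\[
2\sinh^2\sigma r=\cosh\sigma x-1\le\sigma^2\Big[(1-\sigma^2)\frac{x^2}2+\sigma^2(\cosh x-1)\Big].
\]
Since $1+\cosh x-x^2\ge2-x^2/2+x^4/24>0$, both $x^2$ and $\cosh x-1$ are at most $1+\cosh x=2\cosh^2r$. Thus $\sinh^2\sigma r\le\frac12\sigma^2(1+\sigma^2)\cosh^2r$. The squared modulus in the second claim is therefore at most $(\sigma^4+\frac12\sigma^2b\sin^2\phi)\cosh^2r$, which suffices.
\end{proof}

\section{An agentwise bound for the minimizer $\bx_*^a$}\label{sec-3}

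The stationary case shows the role of the weights \eqref{weights} in its simplest form.

\begin{proof}[Proof of Theorem \ref{thm-min}]
Write $\be=\bx_*^a$. For $\zeta>0$ take $s_k=(\zeta+\|e_k\|^2)^{1/2}$ and $\psi_k=v_ke_k$, so that $\|\psi_k\|\le s_k^{p/2}$. As $\be=T_a(\be)-T_a(0)-a\nabla F(0)$, Lemma \ref{lem-split} with $\by=0$ gives
\[
\psi_k=(b-a\mu)\nabla\Pi(\psi)_k+\sum_jw_{kj}(e^{\sigma r_{kj}}-b)\psi_j-av_k\nabla f_k(0).
\]
Take the inner product with $\psi_k$, sum over $k$, and symmetrize in $(k,j)$:
\[
\|\psi\|^2\le(b-a\mu)\|\psi\|^2+\sum_{k,j}w_{kj}(\cosh\sigma r_{kj}-b)\langle\psi_j,\psi_k\rangle+aD\sum_ks_k^{p-1}.
\]
By Lemma \ref{lem-hyp} and \eqref{sum}, the middle term is at most $(1-b)\sum_ks_k^p$. Letting $\zeta\to0$ we get
\[
\mu\|\be\|_p^p\le D\|\be\|_{p-1}^{p-1}\le D\|\be\|_p^{p-1},
\]
which is the assertion.
\end{proof}

\section{An agentwise bound for the states}\label{sec-4}

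For a summable sequence $u(t)$, $t\in\mathbb Z$, let $\hat u(\phi)=\sum_tu(t)e^{-it\phi}$. In this section $\int$ denotes the average over $\phi\in[-\pi,\pi]$, inner products are conjugate-linear in the second argument, and
\[
A(\phi)=2-\cos\phi\in[1,3].
\]
The following lemma uses that $\nabla\Pi$ is a gradient as well as a Lipschitz map. It gains a term $\frac14\sin^2\phi$, which will offset the corresponding loss in Lemma \ref{lem-hyp}.

\begin{lem}\label{lem-mult}
Let $\Pi$ be $1$-smooth with $\nabla\Pi(0)=0$. Let $\psi(t)$, $t\in\mathbb Z$, be summable, and put $\nu(t)=\nabla\Pi(\psi(t))$. Then
\[
\int A\re\langle\hat\nu,e^{i\phi}\hat\psi\rangle\le\int A\Big(1-\frac14\sin^2\phi\Big)\|\hat\psi\|^2 .
\]
\end{lem}

\begin{proof}
The function $h=\Pi+\frac12\|\cdot\|^2$ is convex and $2$-smooth, so
\[
h(u')\ge h(u)+\langle\nabla h(u),u'-u\rangle+\tfrac14\|\nabla h(u')-\nabla h(u)\|^2 .
\]
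For $u=\psi(t)$ and $u'=\psi(t+1)$, with $\Delta$ the forward difference, this becomes
\[
\Pi(\psi(t+1))-\Pi(\psi(t))\ge\tfrac12\langle\nu(t)+\nu(t+1),\Delta\psi(t)\rangle+\tfrac14\|\Delta\nu(t)\|^2-\tfrac14\|\Delta\psi(t)\|^2 .
\]
The left side sums to zero over $t\in\mathbb Z$. By Parseval's identity,
\[
\int\re\langle\hat\nu,i\sin\phi\,\hat\psi\rangle\le\frac12\int(1-\cos\phi)\big(\|\hat\psi\|^2-\|\hat\nu\|^2\big)\le\frac12\int A\big(\|\hat\psi\|^2-\|\hat\nu\|^2\big),
\]
where the last step uses $\sum_t\|\nu(t)\|^2\le\sum_t\|\psi(t)\|^2$.

Now write $Ae^{i\phi}=i\sin\phi+A\Theta$ with $\Theta=\cos\phi+i(1-1/A)\sin\phi$. Since $0\le1-1/A\le2/3$, we have $|\Theta|^2\le1-\frac12\sin^2\phi$. Hence
\[
\int A\re\langle\hat\nu,\Theta\hat\psi\rangle\le\frac12\int A\Big(\|\hat\nu\|^2+\big(1-\tfrac12\sin^2\phi\big)\|\hat\psi\|^2\Big).
\]
Adding the last two displays proves the lemma.
\end{proof}

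\begin{lem}\label{lem-const}
Let $0<a\le b\alpha_0$, $\bx\in\mathbb R^{nm}$ and $\be(t)=T_a^t(\bx)-\bx_*^a$ for $t\ge0$. Then
\[
\Big(\sum_{t\ge0}\|\be(t)\|_p^p\Big)^{1/p}\le\frac{2}{\sigma a\mu}\|\be(0)\|_p .
\]
\end{lem}

\begin{proof}
The sequence $\be(t)$ decays geometrically. Extend it by zero to $t<0$. For $\zeta>0$ define
\[
d(\phi)=A(\phi)\Big(\sigma^2+\frac b4\sin^2\phi\Big),\qquad s_k^2=\zeta+\int d\,\|\hat e_k\|^2,\qquad\psi_k(t)=v_ke_k(t).
\]
The weights $v_k$ do not depend on time, and
\begin{equation}\label{dnorm}
\int d\,\|\hat\psi_k\|^2=s_k^p-\zeta s_k^{p-2}.
\end{equation}
Apply Lemma \ref{lem-split} with $\by=\bx_*^a$ and put $\nu(t)=\nabla\Pi(\psi(t))$. For every $t\in\mathbb Z$,
\[
\psi_k(t+1)=(b-a\mu)\nu_k(t)+\sum_jw_{kj}(e^{\sigma r_{kj}}-b)\psi_j(t)+1_{\{t=-1\}}\psi_k(0).
\]
Set $Q=\int A\|\hat\psi\|^2$ and $Q'=\int A(1-\frac14\sin^2\phi)\|\hat\psi\|^2$. Transform the recursion, pair it with $Ae^{i\phi}\hat\psi_k$, integrate the real part and sum over $k$. This gives $Q=I_1+I_2+I_3$, with one term for each term of the recursion.

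Lemma \ref{lem-mult} gives $I_1\le(b-a\mu)Q'$. Since $\int A=2$, the Cauchy--Schwarz inequality gives $I_3\le\sqrt{2Q}\,\|\psi(0)\|$. Averaging the terms $(k,j)$ and $(j,k)$ of $I_2$, and then using Lemma \ref{lem-hyp}, \eqref{dnorm} and \eqref{sum}, we find
\begin{align*}
I_2&=\sum_{k,j}w_{kj}\int A\re\Big[\big((\cosh\sigma r_{kj}-b)\cos\phi-i\sinh\sigma r_{kj}\sin\phi\big)\langle\hat\psi_j,\hat\psi_k\rangle\Big]\\
&\le\sum_{k,j}w_{kj}\cosh r_{kj}\int d\,\|\hat\psi_j\|\|\hat\psi_k\|\ \le\ \sum_ks_k^p .
\end{align*}
On the other hand, $Q-bQ'=\int d\|\hat\psi\|^2=\sum_k(s_k^p-\zeta s_k^{p-2})$. The sums $\sum_ks_k^p$ cancel, leaving
\[
a\mu Q'\le\zeta\sum_ks_k^{p-2}+\sqrt{2Q}\,\|\psi(0)\| .
\]
All quantities here are continuous at $\zeta=0$, and from now on $\zeta=0$. As $Q'\ge\frac34Q$, we obtain $\sqrt Q\le\frac2{a\mu}\|\psi(0)\|$. Therefore
\[
\sum_ks_k^p\le Q\le\Big(\frac2{a\mu}\Big)^2\sum_ks_k^{p-2}\|e_k(0)\|^2 ,
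\]
and H\"older's inequality yields $\|s\|_p\le\frac2{a\mu}\|\be(0)\|_p$. Finally, $d\ge\sigma^2$ implies
\[
\sum_t\|e_k(t)\|^p\le\Big(\sum_t\|e_k(t)\|^2\Big)^{p/2}\le(s_k/\sigma)^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-up}]
The bound \eqref{explicit} follows from Lemma \ref{lem-const} and Theorem \ref{thm-min}. For a varying stepsize it suffices to prove $\|\bx(t)\|_p\le C(R_0+D)$. All constants below depend only on $\alpha_0,\mu,L,b,\beta$ and on their subscripts.

For $a,a'\in[0,\alpha_0]$, the map $T_a$ is $3$-Lipschitz in $\|\cdot\|_p$, and $\|T_a\bx-T_{a'}\bx\|_p\le|a-a'|(L\|\bx\|_p+D)$. Here $T_0=W$. By induction, for each $\tau\ge1$ there is $C_\tau$ with
\begin{align}
\max_{0\le j\le\tau}\|\bx(t+j)\|_p&\le C_\tau(\|\bx(t)\|_p+D),\label{short}\\
\|\bx(t+\tau)-T_a^\tau\bx(t)\|_p&\le C_\tau\max_{0\le j<\tau}|\alpha(t+j)-a|\,(\|\bx(t)\|_p+D).\label{freeze}
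\end{align}

\emph{Small stepsizes.} Let $J$ be the averaging projection and $\beta_1=\max\{\beta,1-\alpha_0L\}<1$. The operator $W^\tau-J$ has norm at most $\beta_1^\tau$ for $\|\cdot\|_2$ and at most $2$ for $\|\cdot\|_\infty$. By the Riesz--Thorin theorem for Hilbert space valued functions, its norm for $\|\cdot\|_p$ is at most $2\beta_1^{2\tau/p}$. Choose $\tau_1$ making this at most $1/4$, and set $a_1=1/(4C_{\tau_1})$. If $\alpha(t)\le a_1$, then \eqref{freeze} with $a=0$, the bound $\|J\bx\|_p\le\|\bx\|_2$ and \eqref{l2} give
\begin{equation}\label{small}
\|\bx(t+\tau_1)\|_p\le\tfrac12\|\bx(t)\|_p+C(R_0+D).
\end{equation}

\emph{Large stepsizes.} Let $a_1\le a\le b\alpha_0$ and $K=2/(\sigma a_1\mu)$. Applying Lemma \ref{lem-const} from each starting time, we have
\[
\|\be(\tau)\|_p\le K\min_{0\le t<\tau}\|\be(t)\|_p\le K^2\tau^{-1/p}\|\be(0)\|_p .
\]
Choose $\tau_2$ with $K^2\tau_2^{-1/p}\le1/2$. By Theorem \ref{thm-min}, $\|T_a^{\tau_2}\bx\|_p\le\frac12\|\bx\|_p+\frac{3D}{2\mu}$. Put $u_j=\max\{\|\bx(j\tau_2)\|_p,\,3D/\mu,\,D\}$. As long as $\alpha(j\tau_2)\ge a_1$, the estimate \eqref{freeze} with $a=\alpha(j\tau_2)$ gives
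\[
u_{j+1}\le\Big(1+2C_{\tau_2}\big[\alpha(j\tau_2)-\alpha((j+1)\tau_2)\big]\Big)u_j .
\]
Hence $u_j\le e^{2C_{\tau_2}\alpha_0}u_0$ up to and including the first $j$ with $\alpha(j\tau_2)<a_1$, and for all $j$ if there is none. From that time on \eqref{small} applies. The intermediate times are covered by \eqref{short}.
\end{proof}

\section{Examples showing the sharpness}\label{sec-5}

Let $\omega,\beta,q$ be related by \eqref{Lambda}, and write
\[
\rho=\frac{2\sqrt q}{1+q},\qquad\gamma(\vartheta)=\frac{q^\vartheta+q^{1-\vartheta}}{1+q},\qquad\text{so that}\quad\Lambda=(1-\omega)(1-\gamma).
\]
From now on $c,C>0$ are independent of $m$. We first build a network that imitates a tree with branching number $q$. Since $q$ will be close to $1$, it cannot be assumed to be an integer.

Fix a large integer $m_0$. Let $m_1=\lfloor(1+q)m_0\rfloor$ and $m_{l+1}=\lfloor qm_l\rfloor$ for $l\ge1$. If $m_0\ge2/(q-1)$, then $\frac12m_0q^l\le m_l\le2m_0q^l$. Let $M$ be the largest integer with $m_0+\dots+m_M\le m$, so that $m\le Cq^M$. Divide the agents into layers $V_0,\dots,V_M$ with $|V_l|=m_l$ for $l<M$. For $j\in V_{l-1}$ and $k\in V_l$ put
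\[
P_{jk}=P_{kj}=\frac{m_l}{(1+q)|V_{l-1}||V_l|}.
\]
On each block $V_l\times V_l$, let $P$ be the constant that makes the rows sum to one. All other entries are zero.

For $1\le l<M$, an agent of $V_l$ gives the layers $V_{l-1},V_l,V_{l+1}$ the total weights
\begin{equation}\label{rates}
\frac1{1+q},\qquad h_l,\qquad\frac q{1+q}-h_l,\qquad\text{where }0\le h_l\le\frac1{m_l}.
\end{equation}
An agent of $V_0$ gives weight $h_0\in[0,1/m_0]$ to $V_0$ and the rest to $V_1$. An agent of $V_M$ gives at most $1/(1+q)$ to $V_{M-1}$ and the rest to $V_M$. In particular $P$ is symmetric and stochastic.

\begin{lem}\label{lem-net}
If $m_0$ is large in terms of $q$, then $-\rho\le\lambda_m(P)\le\lambda_2(P)\le\rho$.
\end{lem}

\begin{proof}
Let $P'$ be $P$ with the block $V_M\times V_M$ set to zero. As $P-P'$ is positive semidefinite of rank one, it suffices to show $\|P'\|\le\rho$. Since $\rho>q^{-1/2}$, we may fix $\kappa\in(0,1)$ with $\rho(1-\kappa)>q^{-1/2}$. Let $\xi$ be the positive vector equal to $\xi_l=q^{-l/2}(1-\kappa q^{-l})$ on $V_l$. On $V_l$ with $l\ge1$,
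\[
P'\xi\le\frac{\xi_{l-1}+q\xi_{l+1}}{1+q}+\frac{\xi_l}{m_l}\le\rho\xi_l-\Big(\rho\kappa\frac{(q-1)^2}{2q}-\frac2{m_0}\Big)q^{-3l/2}.
\]
On $V_0$ we have $P'\xi\le q^{-1/2}+1/m_0$. Thus $P'\xi\le\rho\xi$ for large $m_0$, and the Schur test applies.
\end{proof}

We take $W=\omega I+(1-\omega)P$. Then $\lambda_2(W)\le\beta$ and $\lambda_m(W)\ge2\omega-\beta$. The same bounds hold, by definition, when $(q+1)P$ is the adjacency matrix of a connected non-bipartite Ramanujan graph of degree $q+1$. In that case we let $V_l$ be the sphere of radius $l$ about a fixed vertex.

\begin{lem}\label{lem-ex}
Let $0<\alpha\le\alpha_0$, $0\le\ep\le L$, $0<\mu<L$ and $0<\vartheta<1/2$. Assume that
\begin{equation}\label{room}
\alpha_0(\ep+\mu)<1-\beta,\qquad\alpha_0(L+\mu)\le1-\beta+2\omega .
\end{equation}
In each case below and for all large $m$, there are quadratic costs on $\mathbb R$ which, together with $W$, form a problem in $\mathbf G(\alpha_0,\mu,L)$ with $x_*=0$ and $D\le1$. For $\alpha(t)\equiv\alpha$ and $\bx(0)=0$ they have the following properties.
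\begin{enumerate}
\item If $\alpha\ep=\Lambda(\vartheta)$, then $f_k''\ge-\ep$ and $\lim_t\|\bx(t)\|_\infty\ge c\,m^\vartheta$. This holds on the layered networks and on the Ramanujan graphs.
\item If $\alpha L-2\omega=\Lambda(\vartheta)$, then $f_k''=L$ and $R\ge c\,m^\vartheta/\log m$. This holds on the layered networks.
\end{enumerate}
\end{lem}

\begin{proof}
The condition $\alpha_0(L+\mu)\le1+\lambda_m(W)$ follows from \eqref{room}.

(1) In both kinds of network, $|V_0\cup\dots\cup V_l|\le K_0q^l$ with $K_0$ independent of $m$, and edges join equal or adjacent layers. Moreover, each agent outside the first and last layers gives $P$-weight at least $1/(1+q)$ to the preceding layer.

Fix a small $\eta\in(0,1/3]$. Let $N$ be the largest integer with $K_0q^N\le\eta m$, and let $S=V_0\cup\dots\cup V_{N-1}$. Then $q^N\ge cm$, $|S|\le\eta m$, and $S$ misses the last layer. With $D'=|S|/(m-|S|)\le1/2$, define
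\[
f_k(x)=-\frac\ep2x^2-x\quad(k\in S),\qquad f_k(x)=\frac L2x^2+D'x\quad(k\notin S).
\]
Then $f'(0)=0$. Let $H=\operatorname{diag}(f_k'')$. Split $\bu\in\mathbb R^m$ into its constant part $\bar\bu$ and its mean-zero part $\bu^\perp$. Since $\|1_S\bu\|\le\|\bu^\perp\|+\sqrt\eta\|\bu\|$, we have
\begin{align*}
\bu^T(I-W+\alpha_0H)\bu&\ge(1-\beta)\|\bu^\perp\|^2+\alpha_0L\|\bu\|^2-\alpha_0(L+\ep)\|1_S\bu\|^2\\
&\ge(1-\beta-\alpha_0\ep)\|\bu^\perp\|^2+\alpha_0L\|\bar\bu\|^2-6\alpha_0L\sqrt\eta\,\|\bu\|^2 .
\end{align*}
For small $\eta$ this is at least $\alpha_0\mu\|\bu\|^2$. So the problem is in the class, and $\bx(t)\to\bx_*^\alpha$.

We compare the limit with the spherical function of the tree. Write $\gamma=\gamma(\vartheta)\in(q^{-\vartheta},1)$ and
\[
\varphi_l=(1+c_0)q^{-\vartheta l}-c_0q^{-(1-\vartheta)l},
\]
where $c_0>0$ is chosen so that $\varphi_1=\gamma$. Then $\varphi_0=1$, $\varphi_l>0$ and $\varphi_{l-1}+q\varphi_{l+1}=(1+q)\gamma\varphi_l$. The sequence is decreasing, by induction from
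\[
q(\varphi_l-\varphi_{l+1})=\varphi_{l-1}-\varphi_l+(1+q)(1-\gamma)\varphi_l .
\]
Let $\Phi=\varphi_l/\varphi_N$ on $V_l$. The properties of the layers give $P\Phi\ge\gamma\Phi$ on $S$, that is, $W\Phi\ge(1-\alpha\ep)\Phi$ on $S$.

Put $B=I-W+\alpha H$ and $\bu=(\Phi-\one)_+$, which vanishes off $S$. On $S$,
\[
B\bu\le(1-\alpha\ep)(\Phi-\one)-W(\Phi-\one)\le\alpha\ep,
\]
while off $S$ we have $B\bu=-W\bu\le0$. On the other hand, $\bz=\bx_*^\alpha+(D'/L)\one$ satisfies
\[
B\bz=\alpha(1-\ep D'/L)1_S\ge\tfrac\alpha2\,1_S .
\]
The matrix $B$ is positive definite with nonpositive off-diagonal entries, so $B^{-1}$ is entrywise nonnegative. Hence $\bz\ge\bu/(2\ep)$. On $V_0$ this gives
\[
\bx_*^\alpha\ge\frac{\varphi_N^{-1}-1}{2\ep}-\frac1L\ge c\,m^\vartheta .
\]

(2) Take $f_k(x)=\frac L2x^2-g_kx$, with $\mathbf g$ to be chosen. The problem is in the class for any $\mathbf g$. The iteration is $\bx(t+1)=U\bx(t)+\alpha\mathbf g$, where $U=W-\alpha LI$ has Euclidean norm at most $1-\alpha\mu$. The hypothesis means that
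\[
I+U=(1-\omega)(P+\gamma I),\qquad\gamma=\gamma(\vartheta).
\]
Let $\chi$ equal $\chi_l$ on $V_l$, where $\chi_0=1$ and $\chi_1,\dots,\chi_M$ are determined by requiring $(P+\gamma I)\chi=0$ off $V_M$. We may assume that $m_0\ge8$, so that $h_l\le1/4$. By \eqref{rates}, the matrix taking $(\chi_{l-1},\chi_l)$ to $(\chi_l,\chi_{l+1})$ differs by $O(q^{-l})$ from a fixed matrix with the distinct eigenvalues $-q^{-\vartheta}$ and $-q^{\vartheta-1}$. In an eigenbasis of the fixed matrix, its norm is at most $q^{-\vartheta}(1+Cq^{-l})$. Hence $|\chi_l|\le Cq^{-\vartheta l}$ and
\[
\|(I+U)\chi\|_\infty\le Cq^{-\vartheta M}\le Cm^{-\vartheta}.
\]
Since $\chi=\sum_{t\ge0}(-U)^t(I+U)\chi$ and $\chi_0=1$, it follows that $\sum_t\|U^t\|_{\infty\to\infty}\ge c\,m^\vartheta$. Also $\|U^t\|_{\infty\to\infty}\le\sqrt m(1-\alpha\mu)^t$, so the terms with $t\ge C\log m$ contribute at most $1$. Thus there are $t$ and $\bu$ with
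\[
\|\bu\|_\infty\le1,\qquad\|U^t\bu\|_\infty\ge c\,m^\vartheta/\log m .
\]
Set $\by=\frac\alpha8(\bu-\bar\bu)$ and $\mathbf g=\alpha^{-1}(I-U)\by$. Then $\mathbf g$ has mean zero and $\|\mathbf g\|_\infty\le1$, so $x_*=0$ and $D\le1$. Finally, $\bx(t)=\by-U^t\by$, and $\|U^t\bar\bu\|_\infty\le|1-\alpha L|^t\le1$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-low}]
Fix $\vartheta\in(\theta',\theta(b))$, so that $4\vartheta(1-\vartheta)<b$. As $q\downarrow1$,
\[
\frac{\Lambda(\vartheta)}{1-\beta}=\frac{(q^\vartheta-1)(q^{1-\vartheta}-1)}{(\sqrt q-1)^2}\longrightarrow4\vartheta(1-\vartheta).
\]
We can therefore choose $q>1$, and then a small $\omega>0$, such that $\Lambda(\vartheta)+2\omega<b(1-\beta)$. Let $L=\ep=1$. Take $\alpha=\Lambda(\vartheta)$ for statement (1) and $\alpha=\Lambda(\vartheta)+2\omega$ for statement (2). In both cases $\alpha_0:=\alpha/b<1-\beta$, so \eqref{room} holds for small $\mu$. Lemma \ref{lem-ex} now applies, and $c\,m^\vartheta/\log m\ge m^{\theta'}$ for large $m$.
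\end{proof}

\begin{rem}
Diminishing stepsizes do not restore a bound independent of $m$. Run the example of Lemma \ref{lem-ex}(1) from $\bx(0)=0$ with any positive stepsizes. By induction, for $t\le N$ all agents of $V_0\cup\dots\cup V_{N-t}$ share one value $a_t$, and $a_{t+1}=(1+\ep\alpha(t))a_t+\alpha(t)$. So $R\ge\sum_{t<N}\alpha(t)$ with $N\ge c\log m$. This is unbounded in $m$ for every fixed sequence with $\sum_t\alpha(t)=\infty$.
\end{rem}

\section{The exponent for a prescribed spectral gap}\label{sec-6}

It remains to show that the networks of Section \ref{sec-5} have the largest exponent allowed by their spectral gap.

\begin{proof}[Proof of Theorem \ref{thm-gap}]
The condition $\delta+\alpha\mu<1-\beta$ implies \eqref{room} with $\alpha_0=\alpha$. Lemma \ref{lem-ex} therefore gives all the lower bounds.

For the upper bound, consider any admissible problem with $x_*=0$. The matrix $P=(W-\omega I)/(1-\omega)$ is symmetric and stochastic, with $\lambda_2(P)\le\rho$. Let $Z_k=\sup_t\|x_k(t)\|$. By \eqref{l2} and the contraction property,
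\[
\|Z\|_2\le\|\bx_*^\alpha\|_2+\sum_t\|\bx(t)-\bx_*^\alpha\|_2\le C .
\]
The map $x\mapsto\omega x-\alpha\nabla f_k(x)$ is the gradient of a function with curvature between $\omega-\alpha L$ and $\omega+\alpha\ep$, so it is $(\omega+\delta)$-Lipschitz. Hence \eqref{dgd} gives $Z\le(1-\omega)PZ+(\omega+\delta)Z+\alpha D+R_0$ entrywise, that is,
\begin{equation}\label{sub}
\gamma(\vartheta)Z\le PZ+C .
\end{equation}

Now let $p>2$ be arbitrary, $\sigma=1-2/p$ and $r_0=\frac12\log q$. Then $\rho=1/\cosh r_0$ and $\gamma(1/p)=\rho\cosh\sigma r_0$. Put
\[
A_p=\frac{\sigma\sinh\sigma r_0}{\sinh r_0}\in(0,1),\qquad B_p=\cosh\sigma r_0-A_p\cosh r_0 ,
\]
so that $A_p+\rho B_p=\gamma(1/p)$. The ratio $\sinh\sigma r/\sinh r$ is strictly decreasing for $r>0$. By differentiation, $A_p\cosh r+B_p-\cosh\sigma r$ is therefore nonnegative and vanishes only at $r=\pm r_0$. Taking $r=0$ shows that $B_p>0$. Substituting $u/v=e^{2r/p}$, we get
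\begin{equation}\label{defect}
E_p(u,v):=A_p\frac{u^p+v^p}2+B_p(uv)^{p/2}-\frac{u^{p-1}v+uv^{p-1}}2\ge0\qquad(u,v\ge0).
\end{equation}
On $[0,1]$, the function $E_p(1,\cdot)$ vanishes only at $q^{-1/p}$.

Multiply \eqref{sub} by $Z_k^{p-1}$ and average over $k$. The bound $\lambda_2(P)\le\rho$ gives
\[
\frac1m\sum_{k,j}P_{kj}(Z_kZ_j)^{p/2}\le\rho\|Z\|_p^p+\|Z\|_{p/2}^p .
\]
Using the symmetry of $P$ and the definition of $E_p$, we arrive at
\begin{equation}\label{moment}
\big(\gamma(\vartheta)-\gamma(1/p)\big)\|Z\|_p^p+\frac1m\sum_{k,j}P_{kj}E_p(Z_k,Z_j)\le B_p\|Z\|_{p/2}^p+C\|Z\|_{p-1}^{p-1}.
\end{equation}
For $2<p<1/\vartheta$ the first coefficient is positive, and $p/2\le p-1$. So a bound on $\|Z\|_{p-1}$ gives a bound on $\|Z\|_p$. Starting from $\|Z\|_2\le C$, we find in finitely many steps that $\|Z\|_p$ is bounded independently of $m$ for each $p<1/\vartheta$.

Finally take $p=1/\vartheta$. The first term of \eqref{moment} vanishes, and the right side is bounded. Fix $\gamma'\in(q^{-\vartheta},\gamma(\vartheta))$. Since $E_p(1,\cdot)$ is positive on $[\gamma',1]$, we have $E_p(1,v)\ge c(v-\gamma')$ on $[0,1]$. Let $k$ be an agent with the largest value $Z_k$, which we may assume positive. By \eqref{moment}, homogeneity and \eqref{sub},
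\[
Cm\ge Z_k^p\sum_jP_{kj}E_p\Big(1,\frac{Z_j}{Z_k}\Big)\ge c\,Z_k^p\Big(\gamma(\vartheta)-\gamma'-\frac C{Z_k}\Big).
\]
Thus $R=Z_k\le Cm^{\vartheta}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{C} W. Choi, A tight bound on the stepsize of the decentralized gradient descent, arXiv:2303.05755.

\bibitem{CK} W. Choi, J. Kim, On the convergence of decentralized gradient descent with diminishing stepsize, revisited, arXiv:2203.09079.

\bibitem{CH} S. Colla, J. M. Hendrickx, Exploiting agent symmetries for performance analysis of distributed optimization methods, arXiv:2403.11724.

\bibitem{GMM} S. Gou\"ezel, F. Math\'eus, F. Maucourant, Sharp lower bounds for the asymptotic entropy of symmetric random walks, arXiv:1209.3378.

\bibitem{LM} E. G. Larsson, N. Michelusi, Unified analysis of decentralized gradient descent: a contraction mapping framework, arXiv:2503.14353.

\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57--95.

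\bibitem{LSV} V. Liskevich, Z. Sobol, H. Vogt, On the $L_p$-theory of $C_0$-semigroups associated with second order elliptic operators. II, J. Funct. Anal. 193 (2002), 55--76.

\bibitem{LP} E. Lubetzky, Y. Peres, Cutoff on all Ramanujan graphs, Geom. Funct. Anal. 26 (2016), 1190--1216.

\bibitem{NO} A. Nedi\'c, A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009), 48--61.

\bibitem{P} M. A. Perelmuter, Schr\"odinger operators with form-bounded potentials in $L^p$-spaces, Ann. Inst. H. Poincar\'e Phys. Th\'eor. 52 (1990), 151--161.

\bibitem{VMD} L. Versini, P. Mangold, A. Dieuleveut, Tight analysis of decentralized SGD: a Markov chain perspective, arXiv:2601.07021.

\bibitem{YLY} K. Yuan, Q. Ling, W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016), 1835--1854.

\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89--108.

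\end{thebibliography}
\end{document}
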